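\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{mathptmx}
\usepackage{url}

\newtheorem{proposition}{Proposition}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf
Local Exponential Stability of Helicopter Attitude Tracking:\\ A Short Proof by a Logistic Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof that the geometric backstepping controller of Raj, Banavar, Abhishek and Kothari is locally exponentially stable. The helicopter is modeled as a rigid fuselage driven by a first order rotor, with known parameters and unconstrained input. When the coupling gain is below an explicit threshold, their Lyapunov function satisfies the logistic inequality $\dot V\le-\gamma V(2k_R-V)$ on the whole state space, where $k_R$ is the proportional gain. One integration gives exponential convergence from every state with $V<2k_R$. The rate is the same for all such states, while the prefactor grows as $V(0)$ approaches $2k_R$. The result covers all gains and initial conditions of the original theorem.
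\end{abstract}

\section{Introduction}

An aerobatic helicopter turns through large angles, so its attitude controller has to be analyzed far from the commanded attitude. Moreover, the control moment comes from a rotor that responds with a lag \cite{mettler}. Raj, Banavar, Abhishek and Kothari \cite{raj} address both features by backstepping the geometric tracking law for a rigid body \cite{koditschek}, \cite{bullo}, \cite{llm} through a first order rotor model. Their main result, Proposition~1 of \cite{raj}, asserts exponential stability with an explicit region of attraction.

The difficulty is that the attitude error vector $e_R$ vanishes at two places: at zero error, where the error function $\psi$ is $0$, and at half turns, where $\psi=2$. A Lyapunov function $V$ whose dissipation is quadratic in the error vectors therefore cannot satisfy $\dot V\le-\beta V$ everywhere. The customary remedy has two stages. One first confines the motion to a set $\psi\le\xi<2$, and then compares $V$ with its dissipation on that set, with constants depending on $\xi$. Lee, Chang and Eun \cite{lce} carry this out for a rigid body, and the sequel \cite{raj2} to \cite{raj} does so for a different helicopter controller. The proof in \cite{raj} is of the same type and builds on a separate rigid body theorem. Two of its steps need repair, as explained in Section~\ref{sec:remarks}.

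In this article both stages are replaced by one algebraic identity. We keep the function $V$ of \cite{raj}, but compare its dissipation with the product $V(2k_R-V)$, which vanishes at both kinds of equilibria. Multiplying out shows that this product is bounded above by a multiple of the squared error vectors on the whole state space. For a small enough coupling gain, $V$ then obeys a logistic differential inequality, and convergence from $V<2k_R$ follows by integration. The proof needs no confinement of the attitude, no local quadratic upper bound on $\psi$, and no prior stability theorem for the rigid body.

The closest precedent for the idea is the work of Berkane and Tayebi \cite{bt}. They show that the attitude error of a first order gradient observer solves a logistic equation, and they integrate it. The step added here is to pass from $\psi$, which need not be monotone in the present system, to the full Lyapunov function. The kinematic identities below are standard. The derivative of $V$ is computed as in \cite{raj}, and our lower bound on $V$ is the argument of \cite[Lemma~III.3 and proof of Theorem~III.5]{lce}. All of these are derived in full.

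Section~\ref{sec:model} recalls the model. Section~\ref{sec:control} gives the controller, the stability result and its proof. Section~\ref{sec:remarks} compares them with \cite{raj}.

\section{Helicopter Model}\label{sec:model}

Let $R\in SO(3)$ be the attitude of the fuselage, $\omega$ its body angular velocity, and $M$ the moment that the rotors apply to it. The model of \cite{raj} is
\begin{gather}
\dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=M,\label{eq:fuselage}\\
\dot M=-AM+u.\label{eq:rotor}
\end{gather}
Here $\hat a b=a\times b$, and $(\cdot)^\vee$ will denote the inverse of the hat map. The input $u\in\mathbb R^3$ is realized through the blade pitch commands. The matrix $J$ is the inertia, and $A=\operatorname{diag}(1/\tau_m,1/\tau_m,1/\tau_t)$ contains the main and tail rotor time constants. We use only that $J$ and $A$ are constant, symmetric and positive definite, and we write $\lambda=\lambda_{\min}(J)$.

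\section{Attitude Tracking Controller}\label{sec:control}

Let the reference satisfy $\dot R_d=R_d\hat\omega_d$, with $\omega_d$ twice continuously differentiable. The tracking errors are
\begin{gather*}
R_e=R_d^TR,\qquad \psi=\tfrac12\tr(I-R_e)=\tfrac14\norm{R_e-I}_F^2,\\
e_R=\tfrac12(R_e-R_e^T)^\vee,\qquad e_\omega=\omega-R_e^T\omega_d.
\end{gather*}
If $R_e$ is a rotation through an angle $\theta\in[0,\pi]$, Rodrigues' formula gives $\psi=1-\cos\theta$ and $\norm{e_R}=\sin\theta$. Hence
\begin{equation}\label{eq:angle}
0\le\psi\le2,\qquad \norm{e_R}^2=\psi(2-\psi).
\end{equation}
Differentiating $R_e$ gives
\begin{equation}\label{eq:kin}
\dot R_e=R_e\hat\omega-\hat\omega_dR_e=R_e\hat e_\omega.
\end{equation}
For the inner product $\langle X,Y\rangle=\frac12\tr(X^TY)$, both the hat map and multiplication by $R_e$ preserve norms, and $e_R\cdot a=\langle R_e,\hat a\rangle$ for every $a\in\mathbb R^3$. Thus \eqref{eq:kin} and the Cauchy--Schwarz inequality give
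\begin{equation}\label{eq:rates}
\begin{split}
\dot\psi&=-\tfrac12\tr(R_e\hat e_\omega)=e_R\cdot e_\omega,\\
\dot e_R\cdot e_\omega&=\langle R_e\hat e_\omega,\hat e_\omega\rangle\le\norm{e_\omega}^2.
\end{split}
\end{equation}

\subsection{Desired Moment for the Rigid Body}

For gains $k_R,k_\omega>0$, the moment requested from the rotor is
\begin{equation*}
M_d=-k_Re_R-k_\omega e_\omega+\omega\times J\omega+J\frac{d}{dt}(R_e^T\omega_d),
\end{equation*}
where $\frac{d}{dt}(R_e^T\omega_d)=R_e^T\dot\omega_d-\hat\omega R_e^T\omega_d$. With $e_M=M-M_d$, equation \eqref{eq:fuselage} becomes
\begin{equation}\label{eq:err_fuselage}
J\dot e_\omega=-k_Re_R-k_\omega e_\omega+e_M.
\end{equation}

\subsection{Attitude Tracking for the Helicopter}

The control law of \cite{raj}, with coupling gain $\epsilon$, is
\begin{equation}\label{eq:control}
u=\dot M_d+AM_d-e_\omega-\epsilon J^{-1}e_R.
\end{equation}
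It turns \eqref{eq:rotor} into
\begin{equation}\label{eq:err_rotor}
\dot e_M=-Ae_M-e_\omega-\epsilon J^{-1}e_R.
\end{equation}
Equations \eqref{eq:kin}, \eqref{eq:err_fuselage} and \eqref{eq:err_rotor} form a smooth autonomous system on $SO(3)\times\mathbb R^6$. Put $z=(e_R,e_\omega,e_M)\in\mathbb R^9$, and write the Lyapunov function of \cite{raj} as
\begin{gather*}
V=k_R\psi+q(z),\\
q(z)=\tfrac12e_\omega\cdot Je_\omega+\epsilon\,e_R\cdot e_\omega+\tfrac12\norm{e_M}^2.
\end{gather*}

\begin{proposition}[Exponential stability of the closed loop]\label{prop:main}
Let $k_R,k_\omega>0$ and
\begin{equation}\label{eq:gain}
0<\epsilon<\epsilon_*,\qquad\text{where}\quad
\frac1{\epsilon_*}=\frac1{k_\omega}+\frac{k_\omega}{4k_R\lambda}.
\end{equation}
There are constants $C,\beta>0$, depending only on $J$, $A$ and the gains, such that every solution of \eqref{eq:fuselage}, \eqref{eq:rotor}, \eqref{eq:control} with $\delta:=2k_R-V(0)>0$ exists for all $t\ge0$ and satisfies
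\begin{equation}\label{eq:decay}
\psi(t)+\norm{z(t)}^2\le\frac{C}{\delta^2}\norm{z(0)}^2e^{-\beta t}.
\end{equation}
In particular, the equilibrium $(R_e,e_\omega,e_M)=(I,0,0)$ is exponentially stable, and \eqref{eq:decay} holds whenever
\begin{multline}\label{eq:region}
k_R\psi(0)+\tfrac12\lambda_{\max}(J)\norm{e_\omega(0)}^2+\tfrac12\norm{e_M(0)}^2\\
+\epsilon\norm{e_R(0)}\norm{e_\omega(0)}<2k_R.
\end{multline}
\end{proposition}

\begin{proof}
The constants $c_1,c_2,c_3>0$ below depend only on $J$, $A$ and the gains.

\emph{Positivity.} By the inequality of arithmetic and geometric means, \eqref{eq:gain} implies $\rho:=\epsilon/\sqrt{k_R\lambda}<1$. Since $\norm{e_R}^2\le2\psi$, we have $\epsilon|e_R\cdot e_\omega|\le\rho\,(k_R\psi+\frac12\lambda\norm{e_\omega}^2)$, and therefore
\begin{equation}\label{eq:lower}
V\ge c_1(\psi+\norm z^2).
\end{equation}

\emph{Dissipation.} Differentiate $V$ using \eqref{eq:rates}, \eqref{eq:err_fuselage} and \eqref{eq:err_rotor}. The terms that couple $e_M$ to $e_R$ and $e_\omega$ cancel, leaving
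\begin{equation*}
\begin{split}
-\dot V\ge{}&(k_\omega-\epsilon)\norm{e_\omega}^2+e_M\cdot Ae_M\\
&+\epsilon\,e_R\cdot J^{-1}(k_Re_R+k_\omega e_\omega).
\end{split}
\end{equation*}
With $y=e_R+\frac{k_\omega}{2k_R}e_\omega$, the last term is $\epsilon k_R\,y\cdot J^{-1}y-\frac{\epsilon k_\omega^2}{4k_R}\,e_\omega\cdot J^{-1}e_\omega$. Using $e_\omega\cdot J^{-1}e_\omega\le\norm{e_\omega}^2/\lambda$, we obtain
\begin{equation}\label{eq:diss}
\begin{split}
-\dot V&\ge k_\omega\Bigl(1-\frac\epsilon{\epsilon_*}\Bigr)\norm{e_\omega}^2+e_M\cdot Ae_M+\epsilon k_R\,y\cdot J^{-1}y\\
&\ge c_2\norm z^2,
\end{split}
\end{equation}
because the middle expression is a positive definite quadratic form in $z$.

\emph{The logistic inequality.} Multiply $V=k_R\psi+q$ by $2k_R-V=k_R(2-\psi)-q$ and apply \eqref{eq:angle}:
\begin{equation}\label{eq:key}
\begin{split}
V(2k_R-V)&=k_R^2\norm{e_R}^2+2k_R(1-\psi)q-q^2\\
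&\le k_R^2\norm{e_R}^2+2k_R|q|\;\le\;c_3\norm z^2.
\end{split}
\end{equation}
The last step holds because $q$ is a quadratic form in $z$. With $\gamma=c_2/c_3$, it follows that at every state
\begin{equation}\label{eq:logistic}
\dot V\le-\gamma\,V(2k_R-V).
\end{equation}

\emph{Integration.} By \eqref{eq:lower} and \eqref{eq:diss}, the errors stay bounded, so the solution exists for all $t\ge0$, and $0\le V\le V(0)<2k_R$. Put $L=V/(2k_R-V)$ and $\beta=2k_R\gamma$. Then \eqref{eq:logistic} gives
\begin{equation*}
\dot L=\frac{2k_R\dot V}{(2k_R-V)^2}\le-\beta L,
\end{equation*}
so $V(t)\le2k_RL(t)\le2k_RL(0)e^{-\beta t}$. By \eqref{eq:key}, $L(0)\le c_3\norm{z(0)}^2/\delta^2$. Together with \eqref{eq:lower}, this is \eqref{eq:decay} with $C=2k_Rc_3/c_1$.

Near $(I,0,0)$ we have $\delta\ge k_R$, so \eqref{eq:decay} is exponential stability in the usual sense. Finally, the left side of \eqref{eq:region} is at least $V(0)$, so \eqref{eq:region} implies $\delta>0$.
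\end{proof}

\section{Comparison with the Original Result}\label{sec:remarks}

These remarks are not needed for the proof. They refer to the March 2017 version of \cite{raj}.

\subsection{Gains and Initial Conditions}

Condition \eqref{eq:region} is exactly the one in \cite[Proposition~1]{raj}. The gain $\epsilon$ is required there to be smaller than three quantities, one of which is
\begin{equation*}
\frac{4k_Rk_\omega\lambda^2}{k_\omega^2\lambda_{\max}(J)+4k_R\lambda^2}
=\left(\frac1{k_\omega}+\frac{\lambda_{\max}(J)}{\lambda}\,\frac{k_\omega}{4k_R\lambda}\right)^{-1}.
\end{equation*}
This is at most $\epsilon_*$, so Proposition~\ref{prop:main} contains the original statement. The conclusion $\psi(t)<2$ reached in \cite{raj} also follows, since $\psi=2$ forces $e_R=0$ and hence $V\ge2k_R$.

The level $2k_R$ cannot be raised, because the half turns with $e_\omega=e_M=0$ are equilibria on that level. Nor can the prefactor in \eqref{eq:decay} be independent of the initial state. A solution starting close to a half turn, with $\psi<2$ and $e_\omega=e_M=0$, satisfies \eqref{eq:region} and has $\norm{z(0)}$ as small as we please. Yet it later passes through $\psi=1$, where $\norm{e_R}=1$.

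The rigid body theorem used in \cite{raj} follows from the same argument. If $M=M_d$ is applied directly, delete $e_M$ from the proof. Then $\epsilon$ no longer enters the dynamics, and it can be taken small enough that \eqref{eq:gain} holds and $V(0)<2k_R$, whenever $k_R\psi(0)+\frac12\lambda_{\max}(J)\norm{e_\omega(0)}^2<2k_R$.

\subsection{The Steps That Are Avoided}

The proof in \cite{raj} uses a bound $\psi\le b_2\norm{e_R}^2$ on the set $\psi<2$. By \eqref{eq:angle}, the ratio $\psi/\norm{e_R}^2=1/(2-\psi)$ is unbounded there, so the bound is available only on smaller sets $\psi\le\xi<2$, as stated in \cite{raj2}.

To confine the attitude, that proof asserts that
\begin{equation*}
k_R\psi+\tfrac12e_\omega\cdot Je_\omega+\tfrac12\norm{e_M}^2+\epsilon\norm{e_R}\norm{e_\omega}
\end{equation*}
never exceeds its initial value. However, at a state with $e_\omega=e_M=0$ and $e_R\ne0$, its right derivative is $\epsilon k_R\norm{e_R}\norm{J^{-1}e_R}>0$.

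Both steps can be repaired by a further argument that extracts a level $\xi<2$ from $V(0)$ and carries it through the estimates. The decay rate so obtained tends to zero as $\xi\to2$. The identity in \eqref{eq:key} makes both steps unnecessary and gives one rate for the whole region.

\section{Conclusion}

For the nominal rotor-fuselage model and gains satisfying \eqref{eq:gain}, the stability theorem of \cite{raj} reduces to the scalar inequality \eqref{eq:logistic}. The function $V$ inherits that inequality from the identity $\norm{e_R}^2=\psi(2-\psi)$, because it differs from $k_R\psi$ by a quadratic form that the dissipation controls. The controller is unchanged, and simulations and flight tests of it are reported in \cite{raj}.

\end{document}
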